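# The Limits of Pruning under Label Noise: An Exact Trade-off between Sparsity and Label Information in Linear Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Whitecross and Mirzasoleiman showed that randomly masking a wide network can improve generalization under label noise. We determine how much a better choice of mask can add in the model they analyze: a linear network with Gaussian random features, trained by ridge regression on isotropic Gaussian data in dimension $d$, with $n/d\to\infty$ and a fixed noise-to-sample-size ratio. The mask keeps at most $\nu d$ weights. It may depend arbitrarily on the frozen layers and the inputs, and it sees the labels through a message of $\iota d$ nats. For every superlinear and subexponential width, we give an explicit formula for the smallest achievable test loss, proving a lower bound for all such methods and a matching construction. Without label information, no method beats a tuned dense two-layer network with the same number of trainable weights. For large $\nu$, that network needs one third as many weights as a Bernoulli mask, and label information multiplies the effective number of weights by a factor exponential in $\iota$. The lower bound can fail at exponential width.

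## 1 Introduction

Large networks are often trained on unreliable labels, and their size then has to be chosen with care. Xue et al. (2024) showed that label noise can make the test loss rise again at large width, a phenomenon they call the *final ascent*. They also found that wider but sparser models generalize better. Their masks are drawn at random, and they leave other pruning techniques to future work.

There seems to be ample room for improvement. A pruning method can inspect the initialization, select a well-conditioned set of features from a huge pool, reweight them, and consult the labels. Yet methods that prune at initialization often do little better than random pruning (Frankle et al., 2021). Kumar et al. (2024) proposed that the missing resource is the information a mask carries about the data. They left open the optimal trade-off between that information and the number of weights.

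In this work, we find this trade-off exactly for the linear random feature model of Xue et al., in their asymptotic limit. We charge the pruning method only for its use of the labels. The frozen layers and the inputs are free, although they can be used to choose among far more masks than the labels can. The difficulty is to control all of these choices at once. We show that, at subexponential width, their limiting spectra all satisfy one inequality. This yields a differential inequality for the information needed to reach a given loss. Equal weights attain equality, and integration gives the answer.

Within this model, the results carry three messages:

- Without labels, subexponential width beyond the number of retained weights is useless.
- For large weight budgets, the best label-free method improves on Bernoulli masks by a factor of three in the number of weights.
- For large weight budgets, label information multiplies the value of every retained weight.

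## 2 Related Work

**Width and density.** Golubeva et al. (2021) observed that wide sparse networks can outperform narrow dense ones with the same number of weights. Working in the limit of Yang et al. (2020), Xue et al. (2024) proved that a Bernoulli mask of fixed density $\alpha$ divides the ridge parameter by $\alpha$. There each feature keeps unboundedly many weights. We allow only order $d$ weights in total and optimize the mask.

**Theory of pruning.** Chang et al. (2021) derived exact asymptotics for particular rules, including magnitude pruning. Pham et al. (2026) studied pruning at initialization through graphon limits and obtained generalization upper bounds. The closest lower bound is that of Kumar et al. (2024). They bound the Lipschitz constant of a network that fits below the noise level, using the sum of its parameter count and the mutual information between mask and data. Their function classes are much more general than ours. In our narrower setting we bound the test loss itself, with exact constants, and show that the bound is attained.

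**Random matrices and coding.** Several of our tools are known. Spectral statistics concentrate at speed $d^2$ (Guionnet and Zeitouni, 2000). The spectral measure at one vector has large deviations at speed $d$, governed by a reversed relative entropy (Gamboa et al., 2016). Our construction borrows the block structure and second moment argument of sparse regression codes (Venkataramanan et al., 2014), and boosts the success probability by concentration as in Frieze (1990). Our contribution is the exact optimization over all adaptively selected and reweighted sets of features.

## 3 Theoretical Analysis of Pruned Random Feature Regression

### 3.1 Effect of the Mask: the Optimal Test Loss

The columns of $X\in\mathbb R^{d\times n}$ are independent $\mathcal N(0,I/d)$ inputs. The labels are $y=X^\top\theta+\epsilon$, with $\theta\sim\mathcal N(0,I)$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$. The network is
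$$f(x)=\mu^\top(V\odot M)Wx .$$
The layers $W\in\mathbb R^{p\times d}$ and $\mu\in\mathbb R^q$ are frozen, with independent $\mathcal N(0,1/d)$ and $\mathcal N(0,1/q)$ entries. The variables $X,\theta,\epsilon,W,\mu$ are independent. Given a mask $M\in\{0,1\}^{q\times p}$ and $\lambda_0>0$, the layer $V$ minimizes
$$\sum_{i=1}^n(f(x_i)-y_i)^2+\frac nd\lambda_0\|V\|_F^2 .$$
The test loss is $\mathbf{Risk}=\mathbb E(f(x)-x^\top\theta)^2$ for a fresh input $x$. Throughout,
$$d\to\infty,\qquad n/d\to\infty,\qquad \sigma^2=\kappa n/d\quad\text{with }\kappa>0\text{ fixed}.$$
The limiting Bayes risk is $R_{\rm Bayes}=\kappa/(1+\kappa)$.

A **$(\nu,\iota)$-method** has two stages.

1. Using $W,\mu,X$ and independent randomness, it prepares a list of at most $e^{\iota d}$ masks, each with at most $\nu d$ ones.
2. It sees $y$, selects a mask from the list, and chooses any $\lambda_0>0$.

Neither stage has a computational limit. The case $\iota=0$ covers every label-free rule, including magnitude pruning at initialization and leverage score sampling.

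For $0<m<\tau<1$, define
$$F_\tau(m)=\nu\log\frac{1-(2-\tau)m}{m}-\log(\tau-m).$$
This function decreases and then increases to infinity. Its minimizer $m_0(\tau)$ is the smaller root of $(2-\tau)m^2-(1+\nu)m+\nu\tau$. Let $m_\iota(\tau)\in[m_0(\tau),\tau)$ solve $F_\tau(m_\iota)=F_\tau(m_0)+2\iota$, and set
$$R^*(\nu,\iota)=1-\sup_{0<\tau<1}m_\iota(\tau)\big(2-(1+\kappa)\tau\big).\tag{1}$$

**Theorem 3.1.** *Fix $\nu>0$ and $\iota\ge0$, and let $q=q(d)\geq1$ be arbitrary. In the model and limit above:*

*(a) If $\log p=o(d)$, every $(\nu,\iota)$-method satisfies $\liminf\mathbf{Risk}\ge R^*(\nu,\iota)$.*

*(b) If $p/d\to\infty$, some $(\nu,\iota)$-method satisfies $\limsup\mathbf{Risk}\le R^*(\nu,\iota)$.*

All proofs are in Appendix A.

**The Width Does Not Appear in the Answer.** A pool of $d\log d$ features and a pool of $e^{\sqrt d}$ features give the same optimum. The list in (b) is deterministic, so using the initialization to prepare the list brings no gain. The proof of (a) even allows each list entry to assign arbitrary positive weights to its features.

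**The Bound Also Covers Unrestricted Pruning.** If $pq\le\Gamma d$ for a constant $\Gamma\ge\nu$, there are at most $(e\Gamma/\nu)^{\nu d}$ masks within the budget. Any algorithm that selects one, including iterative magnitude pruning, therefore has limiting risk at least $R^*(\nu,\nu\log(e\Gamma/\nu))$ after ridge retraining.

### 3.2 Without Labels: Where the Advantage of Width Ends

**Corollary 3.2.** *We have*
$$R^*(\nu,0)=R_{\rm Bayes}+(1+\kappa)\inf_{0<a<\min(1,\nu)}\left\{\Big(a-\frac1{1+\kappa}\Big)^2+\frac{a^2(1-a)^2}{\nu-a^2}\right\}.$$
*This is the infimum over $\lambda_0$ of the limiting risk of the dense two-layer network $x\mapsto\beta^\top Wx$ of width $\lfloor\nu d\rfloor$, with $\beta$ trained by ridge regression.*

So it is optimal to keep any $\lfloor\nu d\rfloor$ weights in a single row of $V$. We next compare this with the random masks of Xue et al. at the same budget.

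**Proposition 3.3.** *Let $p/d\to\infty$ and $q\to\infty$. Let $M$ have independent Bernoulli entries with mean $\nu d/(pq)$, and let $\lambda_0=\ell/q$ with $\ell>0$ fixed. Then the risk has a limit $R_{\rm Ber}(\nu,\ell)$. As $\nu\to\infty$,*
$$\inf_{\ell>0}R_{\rm Ber}(\nu,\ell)-R_{\rm Bayes}\sim\frac{3\kappa^2}{(1+\kappa)^3\nu},\qquad R^*(\nu,0)-R_{\rm Bayes}\sim\frac{\kappa^2}{(1+\kappa)^3\nu}.$$

The factor three is the fourth moment of a standard Gaussian. It arises because a random mask attaches features to output weights of unequal size.

**Some Restriction on the Width Is Necessary.** Corollary 3.2 gives $R^*(1,0)>R_{\rm Bayes}$. Exponential width closes this gap without labels.

**Proposition 3.4.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,\kappa)$ such that, if $p\ge e^{Cd}$, some $(1,0)$-method has $\limsup\mathbf{Risk}\le R_{\rm Bayes}+\varepsilon$.*

### 3.3 With Labels: the Value of Information

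**Corollary 3.5.** *Fix $\iota\geq 0$, and let $\phi(\iota)\in(0,1]$ solve $\phi-1-\log\phi=2\iota$. Then*
$$\lim_{\nu\to\infty}\nu\big(R^*(\nu,\iota)-R_{\rm Bayes}\big)=\frac{\kappa^2\phi(\iota)}{(1+\kappa)^3},\qquad\lim_{\nu\to0}R^*(\nu,\iota)=R_{\rm Bayes}+\frac{e^{-2\iota}}{1+\kappa}.$$

**Information Multiplies the Number of Weights.** For large $\nu$, an optimally pruned network with $N$ weights matches a dense two-layer network of width $N/\phi(\iota)$. The multiplier is $1+2\sqrt\iota+O(\iota)$ for small $\iota$ and is asymptotic to $e^{1+2\iota}$ for large $\iota$. At the other extreme, the second limit is the classical distortion-rate function of a Gaussian source observed in noise. There the mask itself stores the predictor.

For a concrete case take $\kappa=\nu=1$, so that $R_{\rm Bayes}=0.5$. The label-free optimum is $4\sqrt2-5\approx0.657$. With one bit per input dimension, the choice $\tau=1/2$ in (1) already gives a loss below $0.516$.

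The lower bound extends to mutual information, the measure used by Kumar et al. Let $\underline R(\nu,\cdot)$ be the supremum of the affine minorants of $R^*(\nu,\cdot)$ on $[0,\infty)$.

**Corollary 3.6.** *Let $\log p=o(d)$. Suppose a method chooses $M$ and $\lambda_0$ from the data, the frozen layers and independent randomness. If $M$ has at most $\nu d$ ones and $I(M;y\mid W,\mu,X)\le\iota d+o(d)$, then $\liminf\mathbf{Risk}\ge\underline R(\nu,\iota)$. Moreover, $\underline R(\nu,0)=R^*(\nu,0)$.*

## 4 Conclusion and Discussion

We determined the best test loss that pruning can reach in the linear model of Xue et al., for given budgets of weights and label information. At subexponential width, beating the dense two-layer baseline by a fixed amount requires $\Omega(d)$ nats about the labels, and (1) gives the exact return on that information.

The analysis relies on linear Gaussian features, isotropy and $n/d\to\infty$. The optimal method also searches an exponentially long list. We leave open the trade-off at finite $n/d$ or with nonlinear features, and whether an efficient method attains (1).

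## A Theoretical Results

**Notations.** Let $c=1/(1+\kappa)$ and $N=\lfloor\nu d\rfloor$. We may assume $p\ge N$ by appending unused rows to $W$. The rows of $W$ are $w_j^\top$, and $W_S$ is the submatrix with rows in $S$. A *weight vector* is an $s\in[0,\infty)^p$ with at most $N$ nonzero entries. For a unit vector $u$, put
$$K_s=\sum_js_jw_jw_j^\top,\qquad B_s=K_s(I+K_s)^{-1},\qquad\mathcal E(s,u)=\|(B_s-cI)u\|^2.$$
Let $\rho_s$ be the empirical eigenvalue distribution of $B_s$. Define
$$\mathcal E^*(\iota)=\inf_{0<\tau<1}\{c^2-m_\iota(\tau)(2c-\tau)\},$$
so that $R^*(\nu,\iota)=R_{\rm Bayes}+(1+\kappa)\mathcal E^*(\iota)$.

Write $D=1-(2-\tau)m$. For $0<m<\tau<1$ we have $\tau-m<D<1$ and
$$F_\tau'(m)=\frac1{\tau-m}-\frac\nu{mD}=\frac{mD-\nu(\tau-m)}{mD(\tau-m)}.\tag{2}$$
The numerator is a concave quadratic, negative at $0$ and positive at $\tau$. It thus equals $(2-\tau)(m-m_0)(m_+-m)$ for some $m_+>\tau$. This proves the stated shape of $F_\tau$ and gives $F_\tau'(m)\ge m-m_0$ on $[m_0,\tau)$. Hence $|m_\iota-m_{\iota'}|\le2|\iota-\iota'|^{1/2}$, and
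$$|\mathcal E^*(\iota)-\mathcal E^*(\iota')|\le4|\iota-\iota'|^{1/2}.\tag{3}$$

We will also use that $A\mapsto R=(I+A^\top A)^{-1}$ is 1-Lipschitz in Frobenius norm. Indeed, its derivative is $-R(\dot A^\top A+A^\top\dot A)R$, with $\|R\|_{\rm op}\le1$ and $\|AR\|_{\rm op}\le1/2$.

### A.1 Decomposition of the Test Loss

**Lemma A.1.** *There is a unit vector $u$, computed from $(X,y)$, which is uniform on the sphere and independent of $(W,\mu,X)$, such that, uniformly over all data-dependent choices of $M$ and $\lambda_0$,*
$$\mathbf{Risk}=R_{\rm Bayes}+(1+\kappa)\,\mathbb E\,\mathcal E(s,u)+o(1),\qquad s_j=\lambda_0^{-1}\sum_i\mu_i^2M_{ij}.$$

*Proof.* Let $H=\frac dnXX^\top$ and $\tilde\theta=(XX^\top)^{-1}Xy$. Since $n/d\to\infty$, standard Wishart bounds give $\|H^{\pm1}-I\|_{\rm op}\to0$ in every $L^k$. Given $X$, the vector $\tilde\theta$ is centered Gaussian with covariance $I+\kappa H^{-1}$. Write $\tilde\theta=(I+\kappa H^{-1})^{1/2}g$ and $u=g/\|g\|$.

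The trained network is $x\mapsto\hat\theta^\top x$, where $\hat\theta=W^\top\beta$ and $\beta_j=\sum_i\mu_iM_{ij}V_{ij}$. Minimizing over $V$ at fixed $\beta$ shows that $\beta$, supported where $s_j>0$, minimizes
$$(\hat\theta-\tilde\theta)^\top H(\hat\theta-\tilde\theta)+\sum_{j:s_j>0}\beta_j^2/s_j.$$
The normal equations give $\hat\theta=K_sH(\tilde\theta-\hat\theta)$, which rearranges to
$$\hat\theta-B_s\tilde\theta=B_s(H-I)(\tilde\theta-\hat\theta).$$
Comparison with $\beta=0$ gives $\|H^{1/2}(\tilde\theta-\hat\theta)\|\le\|H^{1/2}\tilde\theta\|$. Since $\|B_s\|_{\rm op}\le1$, it follows that $\mathbb E\|\hat\theta-\sqrt{1+\kappa}\,B_sg\|^2=o(d)$, uniformly.

The posterior mean $\bar\theta=(I+\kappa H^{-1})^{-1}\tilde\theta$ likewise satisfies $\mathbb E\|\bar\theta-\sqrt{1+\kappa}\,cg\|^2=o(d)$. Finally,
$$\mathbf{Risk}=\tfrac1d\mathbb E\|\theta-\bar\theta\|^2+\tfrac1d\mathbb E\|\hat\theta-\bar\theta\|^2 .$$
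The first term is $\frac1d\mathbb E\operatorname{Tr}(I+H/\kappa)^{-1}\to R_{\rm Bayes}$. The claim follows because $\|g\|^2/d\to1$ in $L^1$ and $\mathcal E\le1$. ∎

### A.2 An Inequality Satisfied by Every Pruned Spectrum

We use the theorem of Marchenko and Pastur (1967) in the following form; see also Silverstein and Bai (1995). Let $w_j$ be independent $\mathcal N(0,I/d)$ vectors. Let $s_j\ge0$ be deterministic, with $\frac1d\sum_j\delta_{s_j}$ converging weakly to a measure $\Pi$ on $[0,\infty)$ of mass $\nu$. Then the eigenvalue distribution of $\sum_js_jw_jw_j^\top$ converges weakly in probability to a law $\varrho$, whose transform $G(z)=\int(x-z)^{-1}d\varrho$ satisfies
$$z=-\frac1G+\int\frac{s}{1+sG}\,d\Pi(s),\qquad z\notin\mathbb R.\tag{4}$$
Let $\rho^\Pi$ be the image of $\varrho$ under $b=x/(1+x)$.

Put $h_z(b)=b-z(1-b)$. Call a probability measure $\rho$ on $[0,1]$ *admissible* if
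$$\left|\int\frac b{h}\,d\rho\right|^2\le\nu\int\frac{|b-a(1-b)|^2}{|h|^2}\,d\rho\tag{5}$$
for all $a\in\mathbb R$ and all $h=h_z$ with $z\notin\mathbb R$. These $h_z$ have no zero on $[0,1]$, so admissibility is preserved by weak limits.

For admissible $\rho$, inequality (5) extends to every complex affine $h$ with $\int|h|^{-2}d\rho<\infty$. If the real and imaginary parts of $h$ are linearly independent, then $h$ is a multiple of some $h_z$. Otherwise we may take $h$ real. Apply (5) to $h+i\eta k$, with $k$ real affine and linearly independent of $h$, and let $\eta\to0$ by dominated convergence.

**Lemma A.2.** *Every $\rho^\Pi$ is admissible. If $\Pi$ is concentrated at one point, then for each $z\notin\mathbb R$, equality holds in (5) for $h=h_z$ and the minimizing $a$.*

*Proof.* Let $A_0=\int|x-z|^{-2}d\varrho=\operatorname{Im}G/\operatorname{Im}z$. Multiplying (4) by $G$, and separately taking its imaginary part, gives
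$$\int\frac{x\,d\varrho}{x-z}=1+zG=\int\frac{sG}{1+sG}\,d\Pi,\qquad\int\left|\frac{sG}{1+sG}\right|^2d\Pi=1-\frac{|G|^2}{A_0}.\tag{6}$$
The last expression is the squared distance in $L^2(\varrho)$ from $1$ to the complex span of $1/(x-z)$. It therefore equals $\min_{a\in\mathbb C}\int|x-a|^2|x-z|^{-2}d\varrho$. The minimizer is a weighted mean of $x$, so it is real.

Now apply Cauchy–Schwarz to the measure $\Pi$ in (6). This gives (5), because $b/h_z=x/(x-z)$ and $(b-a(1-b))/h_z=(x-a)/(x-z)$. Cauchy–Schwarz is an equality for a point mass. ∎

The next lemma allows the weights to be unbounded and to depend on $W$.

**Lemma A.3.** *Let $\log p=o(d)$. There are sets $\mathcal G_d$ with $\mathbb P(W\in\mathcal G_d)\to1$ such that, for any sequence of matrices $W\in\mathcal G_d$ and any sequence of weight vectors $s$, every weak limit point of $\rho_s$ is admissible.*

*Proof.* **Bounded weights.** Fix an integer $L$. For an $N$-set $S$ of rows and $s\in[0,L]^S$, let $A=\operatorname{diag}(\sqrt s)W_S$. Consider the statistics
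$$T_k=\tfrac1d\operatorname{Tr}(I+A^\top A)^{-k}\quad(1\le k\le L),\qquad U_J=\tfrac1d\sum_{j\in J}[(I+AA^\top)^{-1}]_{jj}\quad(J\subseteq S).$$
Each is $O(d^{-1/2})$-Lipschitz in $A$, with constants depending on $L$ and $\nu$. Each is therefore $O(1/d)$-Lipschitz in the standard Gaussian matrix $\sqrt d\,W_S$. So it deviates from its mean by a fixed $\delta>0$ with probability $e^{-\Omega(d^2)}$. Also $\mathbb P(\|W_S\|_F>2\sqrt N)\le e^{-Nd/2}$.

Take a union bound over $S$, $J$, $k$ and a grid of mesh $\delta$ for $\sqrt s$. There are $e^{O(d\log p)}=e^{o(d^2)}$ choices. Rounding to the grid changes each statistic and its mean by $O(\delta)$. Thus, with probability tending to one, all these statistics are simultaneously within $1/L$ of their means. Let $\mathcal G_d$ be the event that this holds for all $L\le L_d$, where $L_d\to\infty$ slowly enough.

**Removing the bound.** Fix sequences as in the statement, with $\rho_s\to\rho$, and $N$-sets $S$ containing the supports. Write $s^L_j=\min(s_j,L)$. Pass to a subsequence on which $\frac1d\sum_{j\in S}\delta_{s_j^L}\to\Pi_L$ for every $L$. The weights now form a deterministic sequence, so the Marchenko–Pastur theorem gives the limits of the means of the $T_k$. By the definition of $\mathcal G_d$, the moments converge and $\rho_{s^L}\to\rho^{\Pi_L}$.

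Put $\gamma_L=\int(1-b)\,d\rho^{\Pi_L}$. Since $B_{s^L}\preceq B_s\preceq I$, the Wasserstein-1 distance between $\rho_s$ and $\rho_{s^L}$ is
$$\tfrac1d\operatorname{Tr}(B_s-B_{s^L})\le\gamma_L+o(1).$$

For a second bound, write $\operatorname{Tr}B_s=\sum_{j\in S}\pi_j(s)$, where
$$\pi_j(s)=s_jw_j^\top(I+K_s)^{-1}w_j=1-[(I+AA^\top)^{-1}]_{jj}\le1 .$$
Let $J=\{j:s_j>L\}$. For $j\notin J$ we have $\pi_j(s)\le\pi_j(s^L)$. Hence $\frac1d\operatorname{Tr}(B_s-B_{s^L})$ is at most $U_J$ evaluated at $s^L$. On $\mathcal G_d$ it suffices to bound the mean of this statistic for a fresh Gaussian matrix.

For $j\in J$, the Sherman–Morrison formula gives $1-\pi_j(s^L)=(1+Lw_j^\top R_jw_j)^{-1}$, where $R_j=(I+K_{s^L}-Lw_jw_j^\top)^{-1}$ is independent of $w_j$. Given $R_j$, the quadratic form has variance at most $2/d$ and mean $\frac1d\operatorname{Tr}R_j\ge T_1$. Since $T_1\to\gamma_L$ in probability, $\limsup\mathbb EU_J\le\nu/(1+L\gamma_L)$.

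The distance from $\rho$ to $\rho^{\Pi_L}$ is therefore at most
$$\min\{\gamma_L,\ \nu/(1+L\gamma_L)\}\le\sqrt{\nu/L}.$$
So $\rho$ is a weak limit of admissible measures. ∎

### A.3 Proof of Theorem 3.1(a)

The following lemma is the central step.

**Lemma A.4.** *Let $\rho$ be admissible and let $\xi$ be a probability measure on $[0,1]$. Suppose that*
$$\int\log Q\,d\rho-\log\int Q\,d\xi\le2\iota$$
*for every polynomial $Q$ of degree at most two that is positive on $\mathbb R$. Then $\int(b-c)^2d\xi\ge\mathcal E^*(\iota)$.*

*Proof.* Fix $\tau\in(0,1)$. For $m\in(0,\tau)$, let $\ell_m$ be the linear functional on quadratics with $\ell_m(1)=1$, $\ell_m(b)=m$ and $\ell_m(b^2)=\tau m$. On complex affine functions, $\langle k,h\rangle=\ell_m(k\bar h)$ is an inner product, since the Gram determinant of $(1,b)$ is $\Delta=m(\tau-m)>0$. Define
$$\Psi(m)=\sup_Q\Big\{\int\log Q\,d\rho-\ell_m(Q)+1\Big\},\tag{7}$$
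where $Q$ ranges over polynomials of degree at most two that are nonnegative on $\mathbb R$.

The objective is upper semicontinuous in $Q$. It tends to $-\infty$ as $Q\to\infty$, because $\ell_m$ is strictly positive on the nonzero elements of this closed cone. So the supremum is finite and attained. The function $\Psi$ is convex, and $Q=1$ shows that $\Psi\ge0$.

Write a maximizer as $Q=|h|^2$ with $h$ complex affine. Optimality under scaling gives $\|h\|^2=\ell_m(Q)=1$. Compare $Q$ with $Q+t|k|^2$ and let $t\downarrow0$. Monotone convergence gives
$$\int|k/h|^2d\rho\le\|k\|^2\qquad\text{for every affine }k.\tag{8}$$
Equality holds at $k=h$. Thus $h$ lies in the kernel of the nonnegative Hermitian form $\|k\|^2-\int|k/h|^2d\rho$, which means that $\int(k/h)\,d\rho=\langle k,h\rangle$ for all affine $k$.

Taking $k=1$ in (8) shows that (5) applies to $h$. The pair $(b,1-b)$ has Gram determinant $\Delta$, and $\|1-b\|^2=D$. So (5) and (8) yield
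$$|\langle b,h\rangle|^2\le\nu\min_{a\in\mathbb R}\|b-a(1-b)\|^2=\frac{\nu\Delta}D.\tag{9}$$
Computing the Gram determinant of $(b,h)$ in two ways gives $|h(0)|^2\Delta=\tau m-|\langle b,h\rangle|^2$. Hence
$$Q(0)\ge\frac{\tau}{\tau-m}-\frac\nu D.$$

At this fixed $Q$, the objective in (7) is affine in $m$, with slope $(Q(0)-\ell_m(Q))/m$. This slope is a subgradient of $\Psi$ at $m$, and it satisfies
$$\frac{Q(0)-1}m\ge\frac1{\tau-m}-\frac\nu{mD}=F_\tau'(m).\tag{10}$$
Integrating from $m_0$ gives $\Psi(m)\ge F_\tau(m)-F_\tau(m_0)$ for all $m\in[m_0,\tau)$.

Now let $m$ and $\tau m$ be the first two moments of $\xi$, and suppose first that $0<m<\tau<1$. The hypothesis and $\log t\le t-1$ give $\Psi(m)\le2\iota$; for $Q$ with a real zero, add a small constant first. Therefore $m\le m_\iota(\tau)$. We have
$$\int(b-c)^2d\xi=c^2-m(2c-\tau).$$
If $\tau\le2c$, this is at least $\mathcal E^*(\iota)$ by definition. Otherwise it is at least $c^2\ge\mathcal E^*(\iota)$.

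For general $\xi$, apply this to $(1-\varepsilon)\xi+\varepsilon\,\mathrm{Unif}[0,1]$, which satisfies the hypothesis with $2\iota-\log(1-\varepsilon)$ in place of $2\iota$. Then let $\varepsilon\to0$ and use (3). ∎

For $Q$ positive on $[0,1]$ and $0\preceq B\preceq I$, define
$$\Lambda(Q,B,u)=\tfrac1d\log\det Q(B)-\log\big(u^\top Q(B)u\big).$$
Let $g$ be standard Gaussian. Polar coordinates show that the direction of $Q(B)^{-1/2}g$ has density $e^{d\Lambda/2}$ with respect to the uniform law on the sphere. Markov's inequality therefore gives, for uniform $u$ and every $t$,
$$\mathbb P_u\big(\Lambda(Q,B,u)\ge2t\big)\le e^{-td}.\tag{11}$$

**Lemma A.5.** *Let $\log p=o(d)$, and fix $\iota\ge0$ and $\varepsilon>0$. For all large $d$, all $W\in\mathcal G_d$ and all weight vectors $s$,*
$$\mathbb P_u\Big(\inf_{t>0}\mathcal E(ts,u)<\mathcal E^*(\iota)-\varepsilon\Big)\le2d^3e^{-\iota d}.$$

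*Proof.* Enumerate as $Q_1,Q_2,\dots$ the rational polynomials of degree at most two that are positive on $\mathbb R$. We claim that for large $d$, uniformly in $W\in\mathcal G_d$, $s$ and $u$,
$$\max_{k\le d}\Lambda(Q_k,B_s,u)\le2\iota\quad\Longrightarrow\quad\mathcal E(s,u)\ge\mathcal E^*(\iota)-\varepsilon/2.$$
If not, take a sequence of counterexamples along which $\rho_s$ converges to some $\rho$ and the spectral measure of $B_s$ at $u$ converges to some $\xi$. By Lemma A.3, $\rho$ is admissible. The hypothesis of Lemma A.4 holds for every $Q_k$, and hence for every positive $Q$ by approximation. Since $\mathcal E(s,u)\to\int(b-c)^2d\xi$, this contradicts that lemma.

By (11), a single $s$ therefore has $\mathcal E(s,u)<\mathcal E^*(\iota)-\varepsilon/2$ with probability at most $de^{-\iota d}$.

The matrices $B_{ts}$ increase with $t$, so $\|B_{ts}-B_{t's}\|_{\rm op}\le|\operatorname{Tr}B_{ts}-\operatorname{Tr}B_{t's}|$. Their traces lie in $[0,d]$, so they have a $1/d$-net of at most $d^2+1$ elements. Passing to the net changes $\mathcal E$ by at most $2/d$. A union bound finishes the proof. ∎

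To prove Theorem 3.1(a), note that the list is independent of $u$ and that varying $\lambda_0$ only rescales $s$. Apply Lemma A.5 with any $\iota'>\iota$, and take a union bound over the list. With probability tending to one, every available choice has $\mathcal E\ge\mathcal E^*(\iota')-\varepsilon$. Lemma A.1 and (3) complete the proof. ∎

### A.4 Proof of Theorem 3.1(b)

We first show that equal weights make the differential inequality (10) an equality.

**Lemma A.6.** *Fix $\tau\in(0,1)$ and $\iota\ge0$. There are $s_*>0$ and a polynomial $Q$ of degree at most two, positive on $[0,1]$, with the following property. For $\rho=\rho^{\nu\delta_{s_*}}$, the measure $d\rho/Q$ is a probability measure with first two moments $m_\iota(\tau)$ and $\tau m_\iota(\tau)$, and $\int\log Q\,d\rho=2\iota$. If $\iota=0$, then $Q=1$.*

*Proof.* Let $a=m_0(\tau)$. At $m=a$ we have $aD=\nu(\tau-a)$ and $D>\tau-a$, so $a<\min(1,\nu)$. The quadratic equation for $a$ gives
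$$\tau=\frac{a(1+\nu-2a)}{\nu-a^2},\qquad\frac\tau{1-\tau}=s_*(1+\nu-2a),\qquad\text{where } s_*:=\frac a{(1-a)(\nu-a)}.\tag{12}$$

For $0<\eta<\sqrt{\nu-a^2}$, set
$$\omega=a+i\eta,\qquad z=s_*(1+\nu-\omega-\nu/\omega).$$
Then $\operatorname{Im}z>0$. By (4), the number $1+zG(z)$ solves the same quadratic equation as $\omega$. The two roots have product $\nu$, and (6) gives $|1+zG|^2<\nu$. Hence $1+zG=\omega$ and $G=\omega/(s_*(\nu-\omega))$.

Let $A_k=\int x^k|x-z|^{-2}d\varrho$. For $k=0,1,2$, the numbers $A_k\operatorname{Im}z$ are the imaginary parts of $G$, $\omega$ and $z\omega$. Therefore
$$\frac{A_0}{A_1}=\frac{\nu}{s_*|\nu-\omega|^2},\qquad\frac{A_2}{A_1}=s_*(1+\nu-2a)=\frac\tau{1-\tau}.$$
Put $Z=A_0+2A_1+A_2$ and $Q=Z|h_z|^2$. Then $d\rho/Q$ is a probability measure with mean $m=(A_1+A_2)/Z$ and second moment $A_2/Z=\tau m$.

The mean $m$ increases continuously with $\eta$. As $\eta\to0$ we have $z\to-1$ and $Q\to1$, so $m\to\int x(1+x)^{-1}d\varrho=\lim\omega=a$. This settles the case $\iota=0$. As $|\omega|^2\to\nu$, the variance
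$$m(\tau-m)=\frac{A_0A_2-A_1^2}{Z^2}=\frac{A_1^2}{Z^2}\cdot\frac{\nu-|\omega|^2}{|\nu-\omega|^2}$$
tends to zero. Thus $m$ takes every value in $(a,\tau)$.

This $Q$ maximizes (7), since any competitor $\tilde Q$ satisfies
$$\int\log(\tilde Q/Q)\,d\rho\le\int(\tilde Q/Q)\,d\rho-1=\ell_m(\tilde Q)-1.$$
So $\Psi(m)=\int\log Q\,d\rho$, and in the same way $\Psi(a)=0$. Here (8) is an equality for every $k$. By the equality case of Lemma A.2, so are (9) and (10). Integrating gives $\Psi(m)=F_\tau(m)-F_\tau(a)$. Choose $\eta$ so that $m=m_\iota(\tau)$. ∎

Now fix $\tau$, take $s_*$ and $Q$ from Lemma A.6, and put $\mathcal E_\tau=c^2-m_\iota(\tau)(2c-\tau)$. For a set $S$ of rows, let $K_S$ and $B_S$ correspond to weight $s_*$ on $S$. The network realizes these weights by keeping the entries $(1,j)$ with $j\in S$ and taking $\lambda_0=\mu_1^2/s_*$.

If $\iota=0$, one fixed $N$-set gives $\mathbb E\,\mathcal E\to\int(b-c)^2d\rho=\mathcal E_\tau$, as required. Let $\iota>0$ and fix $\delta>0$. Put $C=2+\sqrt\nu$. Call an $N$-set $S$ *good* if:

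1. $\|W_S\|_{\rm op}\le C$, $\ \|(B_S-cI)u\|^2\le\mathcal E_\tau+\delta$, and $\Lambda(Q,B_S,u)\ge2\iota-\delta$;
2. the vector $r=W_S(I+K_S)^{-1}u$ satisfies $\|r\|_4^4\le6\|r\|_2^4/N$.

**Step 1: A fixed set is good with probability $P\ge e^{-\iota d-o(d)}$.** Keep the law of $W_S$, but draw $u$ as the direction of $Q(B_S)^{-1/2}g$. Lemma A.6, the Marchenko–Pastur theorem and concentration of Gaussian quadratic forms give
$$\|(B_S-cI)u\|^2\to\mathcal E_\tau,\qquad\Lambda(Q,B_S,u)\to2\iota$$
in probability. Also $\|W_S\|_{\rm op}\le C$ with probability tending to one. The density of this law with respect to the original law is $e^{d\Lambda/2}$. So condition 1 has original probability at least $e^{-\iota d-o(d)}$.

Multiplying $W_S$ on the left by an orthogonal matrix preserves its law and fixes $K_S$. Given $(K_S,u)$, the direction of $r$ is therefore uniform, and $\|r\|_4^4/\|r\|_2^4$ has mean $3/(N+2)$. Condition 1 depends only on $(K_S,u)$, so condition 2 holds with conditional probability at least $1/2$.

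By rotation invariance of $W$, the probability $P$ and the bound (11), averaged over $W$, are unchanged by conditioning on $u$. We fix $u$ from now on.

**Step 2: Deleting a few rows has little effect.** Let $S$ be good, and let $T\subseteq S$ have size at most $\varepsilon N$. The resolvent identity and Cauchy–Schwarz give
$$\|(B_S-B_{S\setminus T})u\|=\|(I+K_{S\setminus T})^{-1}s_*W_T^\top r_T\|\le s_*C^2(6\varepsilon)^{1/4}.$$
The quantity $u^\top Q(B)u$ is a Lipschitz function of $Bu$ and is at least $\min_{[0,1]}Q>0$. By interlacing, deleting $T$ changes $\frac1d\log\det Q(B)$ by $O(\varepsilon)$. Thus, for a small enough fixed $\varepsilon>0$,
$$\Lambda(Q,B_{S\setminus T},u)\ge2\iota-2\delta.$$
Suppose two $N$-sets $S,S'$ share at most $\varepsilon N$ rows. The rows in $S'\setminus S$ are independent of those in $S$, so (11) gives
$$\mathbb P(S\text{ and }S'\text{ are good})\le Pe^{-(\iota-\delta)d}.\tag{13}$$

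**Step 3: Constructing the list.** Form $N$ disjoint blocks of $k=\lfloor p/N\rfloor$ rows, and note that $k\to\infty$. Draw $L=\lfloor e^{\iota d}\rfloor$ independent sets, each containing one uniform row from every block. Two of them share more than $\varepsilon N$ rows with probability at most $2^Nk^{-\varepsilon N}$, which decays faster than any exponential in $d$.

Let $Y$ count the good sets. Then $\mathbb EY=LP\ge e^{-o(d)}$. By (13),
$$\mathbb EY^2\le LP\big(1+Le^{-(\iota-\delta)d}+L2^Nk^{-\varepsilon N}\big).$$
Hence $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-\delta d-o(d)}$. Fix a deterministic list $\mathcal L$ for which this bound holds over the randomness of $W$.

**Step 4: Concentration.** Let $\Theta(W)=\min_{S\in\mathcal L}\|(B_S-cI)u\|$. This function is $\sqrt{s_*}$-Lipschitz in Frobenius norm, so
$$\mathbb P(\Theta\le\mathbb E\Theta-t)\le e^{-dt^2/(2s_*)},\qquad\operatorname{Var}\Theta\le s_*/d.$$
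By Step 3, $\Theta\le\sqrt{\mathcal E_\tau+\delta}$ with probability at least $e^{-\delta d-o(d)}$. It follows that
$$\limsup\mathbb E\Theta^2\le\big(\sqrt{\mathcal E_\tau+\delta}+\sqrt{2s_*\delta}\big)^2 .$$
By rotation invariance, the same list gives this bound for every $u$.

The method computes $u$ from the data and selects the minimizing $S\in\mathcal L$. Let $\delta\to0$ at fixed $\tau$, and then optimize over $\tau$. A diagonal sequence of these methods has $\limsup\mathbb E\,\mathcal E\le\mathcal E^*(\iota)$. Lemma A.1 completes the proof. ∎

### A.5 Proofs for Sections 3.2 and 3.3

**Proof of Corollary 3.2.** By (12), $a=m_0(\tau)$ ranges over $(0,\min(1,\nu))$, and $a(\tau-a)=a^2(1-a)^2/(\nu-a^2)$. Substituting into $c^2-a(2c-\tau)=(a-c)^2+a(\tau-a)$ gives the formula.

The dense two-layer network of width $N$ has $s_j=1/\lambda_0$. By Lemma A.6, it attains the value associated with $a$ at $\lambda_0=1/s_*$. It is also realized by a $(\nu,0)$-method, so by Theorem 3.1(a) no $\lambda_0$ gives less than $R^*(\nu,0)$. ∎

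**Proof of Corollary 3.5.** First let $\nu\to\infty$. Substitute $\tau-m=x\tau(1-\tau)^2/\nu$. By (2), up to an additive term independent of $x$,
$$F_\tau(m)=x-\log x+o(1),$$
locally uniformly in $x>0$ and $\tau\in(0,1)$. Since $F_\tau$ is unimodal, the values of $x$ at $m_0$ and $m_\iota$ tend to $1$ and $\phi(\iota)$. For $\tau$ near $c$, therefore,
$$c^2-m_\iota(2c-\tau)=(c-\tau)^2+\frac{(2c-\tau)\tau(1-\tau)^2(\phi(\iota)+o(1))}\nu .$$
For every $\tau$, the left side is at least $\min\{(c-\tau)^2,c^2\}$. Near-minimizers thus tend to $c$, and $\nu\mathcal E^*(\iota)\to c^2(1-c)^2\phi(\iota)$. This is the first limit.

Now let $\nu\to0$. Put $t=\log\frac{\tau-m_0}{\tau-m_\iota}$, so that
$$2\iota=t-\nu\log\frac{D(m_0)}{D(m_\iota)}-\nu\log\frac{m_\iota}{m_0}.$$
The decreasing affine function $D$ vanishes only beyond $\tau$, so $1\le D(m_0)/D(m_\iota)\le e^t$. Also $\nu\tau/(1+\nu)\le m_0<\nu$. Hence
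$$(1-\nu)t-\nu\log(1+1/\nu)\le2\iota\le t.$$
It follows that $m_\iota(\tau)\to\tau(1-e^{-2\iota})$ uniformly in $\tau$. Optimizing (1) gives the second limit. ∎

**Proof of Proposition 3.3.** The expected number of ones that share a column with another is at most $\nu^2d^2/p=o(d)$. The empirical law of $q\mu_i^2$ tends to that of a $\chi_1^2$ variable $\chi$. Applying the law of large numbers to $M$ given $\mu$, we get
$$\tfrac1d\sum_{j:s_j>0}\delta_{s_j}\to\Pi=\nu\,\mathrm{Law}(\chi/\ell)$$
weakly in probability. The weights are independent of $W$ and $u$, so $\mathbb E\,\mathcal E\to\int(b-c)^2d\rho^\Pi$.

Let $m$ be the mean of $\rho^\Pi$, and put $\ell'=\ell/(1-m)$ and $\pi=\chi/(\ell'+\chi)$. Letting $z\to-1$ in (6) gives
$$m=\nu\,\mathbb E\pi,\qquad\int(b-c)^2d\rho^\Pi=(m-c)^2+\frac{(1-m)^2\,\nu\mathbb E\pi^2}{1-\nu\mathbb E\pi^2}.$$
Since $\mathbb E\pi\le1/\nu$, we have $\ell'\to\infty$ as $\nu\to\infty$, uniformly in $\ell$. Dominated convergence then gives $\mathbb E\pi^2/(\mathbb E\pi)^2\to\mathbb E\chi^2=3$. So the integral equals
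$$(m-c)^2+(3+o(1))\,m^2(1-m)^2/\nu .$$
For $\nu>1$, the value $m=c$ is attained by solving $\nu\mathbb E\pi=c$ for $\ell'$ and setting $\ell=(1-c)\ell'$. The infimum over $\ell$ is therefore $(3+o(1))c^2(1-c)^2/\nu$. The statement about $R^*(\nu,0)$ is Corollary 3.5 with $\iota=0$. ∎

**Proof of Proposition 3.4.** Fix $0<\eta<1/2$. The ball of radius $\eta$ about a coordinate vector $e_j$ contains a cube of side $2\eta/\sqrt d$. On this ball, the density of a row of $W$ is at least $(d/2\pi)^{d/2}e^{-2d}$. So a row lands in the ball with probability at least $e^{-C_\eta d}$ for some constant $C_\eta$.

If $p\ge e^{(C_\eta+1)d}$, then with probability tending to one each of these $d$ disjoint balls contains a row. Select one row from each, in order, and give them weight $1/\kappa$. The choice $W_S=I$ would give $B=cI$, so
$$\|B-cI\|_F\le\|W_S-I\|_F/\sqrt\kappa\le\eta\sqrt{d/\kappa}.$$
Thus $\mathbb E\,\mathcal E\le\eta^2/\kappa+o(1)$. Take $\eta$ small and apply Lemma A.1. ∎

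**Proof of Corollary 3.6.** Let $a-\beta t\le\mathcal E^*(t)$ for all $t\ge0$, with $\beta>0$. Let $\hat{\mathcal E}(M,u)$ be the infimum of $\mathcal E$ over $\lambda_0$, and put $Z=(a-\hat{\mathcal E}-\varepsilon)/\beta$. This variable is bounded.

For each fixed $t\ge0$, Lemma A.5 gives $\mathbb P_u(Z>t)\le2d^3e^{-td}$ for large $d$, uniformly over $W\in\mathcal G_d$, $\mu$ and masks within the budget. Summing over a finite grid of mesh $\varepsilon$ gives $\mathbb E_ue^{dZ}\le e^{\varepsilon d+o(d)}$.

Condition on $(W,\mu,X)$ and apply the Donsker–Varadhan inequality
$$\mathbb E_P\,\varphi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\varphi$$
with $\varphi=dZ$, where $P$ is the joint law of $(M,u)$ and $P'$ is the product of its marginals. Since $u$ is a function of $(X,y)$, averaging gives $\mathbb EZ\le\iota+\varepsilon+o(1)$. Letting $\varepsilon\to0$ yields $\liminf\mathbb E\hat{\mathcal E}\ge a-\beta\iota$.

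An affine minorant of a bounded function on $[0,\infty)$ has nonpositive slope, and slope zero is a limit of negative slopes. Taking the supremum over minorants and applying Lemma A.1 proves the lower bound.

Finally, (3) gives $\mathcal E^*(t)\ge\mathcal E^*(0)-\varepsilon-4t/\varepsilon$ for all $t\ge0$ and $\varepsilon>0$. Hence $\underline R(\nu,0)=R^*(\nu,0)$. ∎
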